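# Decentralized Personalized Federated Learning with Asymmetric Trust: Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized personalized federated learning couples the clients' models through a symmetric gossip matrix. For smooth strongly convex losses, its communication complexity is $\min\{\sqrt\rho,\sqrt{\kappa\chi}\}$ up to logarithms. Here $\rho$ is the normalized penalty, and $\kappa$ and $\chi$ are the condition numbers of the losses and of the network. We determine how far the symmetry can be relaxed. For matrices of asymmetry at most $a\in[0,1]$ on two-way links, the worst-case number of rounds for span algorithms is

$$\min\Big\{\sqrt\rho\,\big(1+a\sqrt{\min\{\rho,\chi\}}\big),\ \sqrt{\kappa\chi}+a\chi\Big\}\log\frac1\varepsilon ,$$

up to factors polylogarithmic in $\rho$ and $\kappa$. This holds for $\rho\ge1$, $\chi\ge16$ and small $\varepsilon$, with errors weighted by the stationary distribution of the matrix. The matching algorithm also keeps the $\widetilde{\mathcal O}(\sqrt\kappa\log\frac1\varepsilon)$ local cost of the symmetric case. The main lower bound shows that, for $\kappa\ge\rho$, acceleration can be lost entirely on a cycle of only $\mathcal O(\sqrt\rho)$ clients. We also give nearly matching bounds for one-way links in terms of the diameter, when $\rho$ and $\kappa$ exceed a constant and messages may be large.

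## 1. Introduction

In personalized federated learning (PFL), each of $n$ clients keeps its own model and is encouraged to stay near the models of its neighbors. Sadiev, Borodich, Beznosikov, Dvinskikh and Gasnikov [13] study the formulation

$$\min_{\mathbf x\in\mathbb R^{nd}}\ \sum_{i=1}^n f_i(x_i)+\frac\lambda2\langle \mathbf x,W\mathbf x\rangle, \tag{1}$$

where $W$ is a symmetric gossip matrix. (We use the scaling of the extended version [14].) Put $\kappa=L/\mu$ and $\rho=\lambda\lambda_{\max}(W)/\mu$. They show that, up to logarithms, $\min\{\sqrt\rho,\sqrt{\kappa\chi}\}$ communication rounds and $\sqrt\kappa$ local steps are necessary and sufficient. The term $\sqrt\rho$ is the gain from personalization: it is accelerated, and it does not depend on the connectivity of the network.

In [14] the entries of $W$ are interpreted as the trust that clients place in one another. Trust need not be mutual. Suppose that client $i$ gives weight $w_{ij}\ge0$ to client $j$ and minimizes $f_i(x_i)+\frac\lambda2\sum_j w_{ij}\|x_i-x_j\|^2$ over its own model. The personalized models are then the equilibrium

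$$\nabla f_i(x_i^*)+\lambda (W\mathbf x^*)_i=0,\qquad i=1,\dots,n, \tag{2}$$

where $(W\mathbf x)_i=\sum_j w_{ij}(x_i-x_j)$. For symmetric weights, (2) is the optimality condition of (1). We ask how much asymmetry the bounds of [13] tolerate, and what replaces them beyond that level.

### 1.1. Brief literature review

**Symmetric penalties.** Hanzely et al. [8] give tight bounds for centralized PFL, and [13, 14] treat networks. Like the consensus bounds [1, 15], their lower bounds divide Nesterov's chain function [12] between two groups of clients.

**Asymmetric weights.** Chen, Richard and Sayed [3] formulate multitask learning with asymmetric regularization as a Nash equilibrium problem. With scalar quadratic losses, (2) is the Friedkin–Johnsen opinion model, studied on directed graphs in [2]. Directed collaboration graphs also occur in recent PFL methods [9]. We know of no earlier tight communication bound for (2). The problem differs from consensus optimization over a directed network, because here the solution depends on $W$.

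**Monotone equations.** The operator in (2) is a gradient plus a skew linear map. Accelerated methods for this structure [4, 5] give about $\sqrt{\kappa+\rho}+a\rho$ rounds in our notation. This does not use the connectivity of the network, and for $a>0$ it grows linearly with $\lambda$.

### 1.2. Our contribution

Write $m=\min\{\rho,\chi\}$ and

$$T=\min\big\{\sqrt\rho\,(1+a\sqrt m),\ \sqrt{\kappa\chi}+a\chi\big\}. \tag{3}$$

The asymmetry $a$ is defined in Section 2. Every strongly connected matrix of nonnegative weights is covered by $a=1$, and $a=0$ recovers [13]. As there, the losses are smooth and strongly convex, and the lower bounds concern span algorithms on worst-case networks.

**Lower bounds.** We prove that $\Omega(T\log\frac1\varepsilon)$ rounds are necessary. The main construction uses convex quadratics on a biased cycle. For $a=1$ and $\kappa\ge\rho$, it forces $\Omega(\rho)$ rounds with $\mathcal O(\sqrt\rho)$ clients. In that time a message can travel around the whole network $\Omega(\sqrt\rho)$ times, so distance alone does not explain the slowdown.

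**Near-optimal algorithm.** We give a gossip method that attains $T$ rounds and $\sqrt\kappa$ local steps simultaneously, up to logarithms. This locates the limits of both rates in [13]:

- For $\rho\le\kappa$, the rate $\sqrt\rho$ persists up to $a\asymp1/\sqrt m$ and no further.
- For $\rho\ge\kappa\chi$, the rate $\sqrt{\kappa\chi}$ persists up to $a\asymp\sqrt{\kappa/\chi}$ and no further.

**One-way links.** On directed networks of diameter at most $\Delta$, the better of two simple strategies is nearly optimal in the worst case. One repeats damped best responses, and the other simulates a server.

| | **Lower** | **Upper** |
|---|---|---|
| local, two-way links | $\Omega(\sqrt\kappa)$ [13, 14] | $\widetilde{\mathcal O}(\sqrt\kappa)$ |
| comm, two-way links | $\Omega(T)$ | $\widetilde{\mathcal O}(T)$ |
| comm, one-way links | $\Omega\big(\min\{\rho,\Delta\sqrt{\min\{\rho,\kappa\}}\}\big)$ | $\widetilde{\mathcal O}\big(\min\{\rho,\Delta\sqrt{\min\{\rho,\kappa\}}\}\big)$ |

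Table 1: Complexity of (2), with the factor $\log\frac1\varepsilon$ omitted. Corollary 3 and Theorems 4 and 5 give the parameter ranges.

## 2. Main results

An $n\times n$ matrix acts on $\mathbb R^{nd}$ through its Kronecker product with $I_d$. The symbols $\mathcal O$, $\Omega$ and $\asymp$ hide absolute constants. The symbol $\widetilde{\mathcal O}$ also hides powers of $\log(2+\rho+\kappa)$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.*

**Assumption 2.** *The off-diagonal entries of $W$ are supported on the edges of a connected undirected communication graph. Also $W\mathbf 1=0$ and $\pi^\top W=0$ for a vector $\pi$ with positive entries.*

We use the inner product $\langle\mathbf x,\mathbf y\rangle=\sum_i\pi_i\langle x_i,y_i\rangle$ and its norm. In this geometry, $\nabla f(\mathbf x)=(\nabla f_i(x_i))_i$ is the gradient of $f(\mathbf x)=\sum_i\pi_if_i(x_i)$. Write $W=S+K$, with $S$ self-adjoint and $K$ skew-adjoint. Then $S\mathbf 1=K\mathbf 1=0$, and a product with $S$ or $K$ takes one round.

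**Assumption 3.** *$S$ is positive semidefinite with kernel spanned by $\mathbf 1$. For given $\rho,\chi\ge1$ and $a\in[0,1]$, and for all $\mathbf x$,*

$$\frac{\lambda\lambda_{\max}(S)}{\mu}\le\rho,\qquad \frac{\lambda_{\max}(S)}{\lambda_{\min}^+(S)}\le\chi,\qquad \|K\mathbf x\|^2\le2a^2\lambda_{\max}(S)\langle\mathbf x,S\mathbf x\rangle .$$

The operator in (2) is Lipschitz and $\mu$-strongly monotone, so $\mathbf x^*$ exists and is unique. Algorithms start at $0$. An *$\varepsilon$-solution* is a point with $\|\mathbf x-\mathbf x^*\|^2\le\varepsilon\|\mathbf x^*\|^2$. All our lower bounds have $\pi=\mathbf 1$, so they hold in the ordinary Euclidean norm.

**Remark 1.** Strongly connected nonnegative weights always admit a positive $\pi$, by the Perron–Frobenius theorem. For them one may take

$$a=\max_{i,j:\ w_{ij}+w_{ji}>0}\frac{|\pi_iw_{ij}-\pi_jw_{ji}|}{\pi_iw_{ij}+\pi_jw_{ji}}\le1 .$$

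Indeed, $(S\mathbf x)_i=\sum_js_{ij}(x_i-x_j)$ and $(K\mathbf x)_i=\sum_jk_{ij}(x_i-x_j)$, where $s_{ij},k_{ij}=(\pi_iw_{ij}\pm\pi_jw_{ji})/(2\pi_i)$. We have $|k_{ij}|\le as_{ij}$ and $\sum_js_{ij}=W_{ii}=S_{ii}\le\lambda_{\max}(S)$. Cauchy–Schwarz gives

$$\|K\mathbf x\|^2\le a^2\lambda_{\max}(S)\sum_{i,j}\pi_is_{ij}\|x_i-x_j\|^2=2a^2\lambda_{\max}(S)\langle\mathbf x,S\mathbf x\rangle.$$

### 2.1. Lower bounds

We use the algorithm class of [13, 14].

**Assumption 4 (span algorithms).** *Client $i$ has a memory subspace $\mathcal M_i\subseteq\mathbb R^d$, initially $\{0\}$. In a local step, each client adds to it one gradient $\nabla f_i(y)$ with $y\in\mathcal M_i$. In a communication round, each client adds the memories of its neighbors. The output of client $i$ lies in $\mathcal M_i$.*

Let $\mathbf x^N$ denote any output after $N$ rounds and any number of local steps. Message sizes are unrestricted.

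For even $n\ge4$, the *biased cycle* on $\mathbb Z_n$ is given by

$$(W_{n,a}\mathbf x)_j=\tfrac{1+a}4(x_j-x_{j-1})+\tfrac{1-a}4(x_j-x_{j+1}). \tag{4}$$

It has $\pi=\mathbf 1$, $\lambda_{\max}(S)=1$, asymmetry at most $a$, and condition number $\chi_n=1/\sin^2(\pi/n)\asymp n^2$.

**Theorem 1.** *Let $W=W_{n,a}$, $\kappa\ge32$, $\rho\ge32\chi_n$ and $\lambda=\rho\mu$. For every $N$ there are a finite dimension $d$ and quadratic losses satisfying Assumption 1, with $\mathbf x^*\neq0$, such that every span algorithm has*

$$\|\mathbf x^N-\mathbf x^*\|^2\ge\frac12\exp\left(-160(N+2)\sqrt{\frac1{\kappa\chi_n}+\frac1{\rho(1+a^2\chi_n)}}\right)\|\mathbf x^*\|^2 .$$

In this construction each client has a subspace of curvature $\mu$, and the subspace turns gradually around the cycle. Let $w$ be the eigenvalue of $W$ on the first Fourier mode. The proof shows that the rate depends on $\operatorname{Re}(1/w)$. This quantity equals $\chi_n$ for $a=0$ but equals $1$ for $a=1$, although $S$ is the same in both cases.

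The remaining terms of (3) come from transport through a large network.

**Theorem 2.** *Let $\rho\ge1$, $\chi\ge16$ and $a\in[0,1]$. For every $N$ there are a network with nonnegative weights and scalar quadratic losses with $f_i''=\mu$, satisfying Assumptions 1–3 with $\mathbf x^*\ne0$, such that every span algorithm has*

$$\|\mathbf x^N-\mathbf x^*\|^2\ge\frac12\exp\left(-\frac{80(N+1)}{\sqrt m+am}\right)\|\mathbf x^*\|^2 .$$

**Corollary 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For all $\rho,\kappa\ge1$, $\chi\ge16$, $a\in[0,1]$ and $\varepsilon\le\varepsilon_0$, some instance satisfying Assumptions 1–3 requires $\Omega(T\log\frac1\varepsilon)$ rounds of every span algorithm. Its dimension and number of clients may depend on all these parameters.*

For $\kappa\ge2$, the local lower bound $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ of [13, 14] carries over unchanged. If every client holds Nesterov's function, their common minimizer solves (2) for every $W$.

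### 2.2. Near-optimal algorithm

Put

$$h=f-\tfrac\mu2\|\cdot\|^2,\qquad B=\mu I+\lambda S,\qquad Q=\lambda K,\qquad s=a\sqrt{2m},$$

and let $\|\mathbf x\|_B^2=\langle\mathbf x,B\mathbf x\rangle$. Equation (2) becomes $\nabla h(\mathbf x)+B\mathbf x+Q\mathbf x=0$.

The outer loop below is an implicit accelerated step in the spirit of [4, 5]. We run it in the metric of the symmetric part, as is classical for linear systems [16].

**Algorithm 1.** Set $\nu=\min\{2+2s,\,2\sqrt\kappa\}$ and $\mathbf x_0=\mathbf z_0=0$. For $k=0,1,\dots$:

1. Use Algorithm 2 to obtain an approximate solution $\mathbf z_{k+1}$ of
$$\nabla h\big((1-\tfrac1\nu)\mathbf x_k+\tfrac1\nu\mathbf z\big)+\nu B\mathbf z+Q\mathbf z=(\nu-1)B\mathbf z_k. \tag{5}$$
2. Set $\mathbf x_{k+1}=(1-\frac1\nu)\mathbf x_k+\frac1\nu\mathbf z_{k+1}$.

The output is the last $\mathbf z_k$.

**Algorithm 2.** Start at $\mathbf z_k$ and repeat $\lceil\log_{4/3}(12\nu\sqrt\kappa)\rceil$ times:

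1. If $\nu=2+2s$, freeze the term $Q\mathbf z$ of (5) at the current point. Otherwise freeze the term $\nabla h$.
2. Reduce the $B$-distance to the solution of the frozen equation by a factor of $6$, using the solvers of Appendix B.

Relative to $\nu B$, the skew term of (5) has size at most $s/\nu$ and the nonlinear term has size at most $\kappa/\nu^2$. The choice of $\nu$ makes one of them small enough to freeze. What remains is a symmetric problem of the form (1) or a linear system.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\varepsilon\le1/2$. Suppose that the clients know $L,\mu,\lambda,a$, the spectral bounds on $S$, and their own rows of $S$ and $K$. Then Algorithm 1 finds an $\varepsilon$-solution with*

$$\widetilde{\mathcal O}\big(T\log\tfrac1\varepsilon\big)\ \text{rounds}\qquad\text{and}\qquad\widetilde{\mathcal O}\big(\sqrt\kappa\log\tfrac1\varepsilon\big)\ \text{local steps}.$$

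*It is a span algorithm, and each round is one product with $S$ or $K$.*

### 2.3. One-way links

Products with $S$ and $K$ use each link in both directions. Now suppose that the weights are nonnegative and that client $i$ receives from client $j$ only if $w_{ij}>0$. Assume that this directed graph is strongly connected with diameter at most $\Delta$. We keep Assumption 1, the $\pi$-weighted norm and the bound $\rho$, and place no restriction on $\chi$.

**Theorem 5.** *Let $\rho,\kappa\ge400$, $\Delta\ge3$ and $\varepsilon\le\varepsilon_0$. Put $k=\min\{\rho,\kappa\}$ and $T'=\min\{\rho,\Delta\sqrt k\}$. Some such instance requires $\Omega(T'\log\frac1\varepsilon)$ rounds of every span algorithm. Conversely, a span algorithm that knows $W$ and has unrestricted message sizes solves every such instance in $\mathcal O(T'\log\frac k\varepsilon)$ rounds.*

## Appendix A. Proofs of Theorems 1 and 2 and Corollary 3

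### A.1. The biased cycle

Let $W=W_{n,a}$, $\lambda=\rho\mu$, $\vartheta=2\pi/n$ and $\omega=1/\chi_n$. The vector $(e^{\mathrm i\vartheta j})_j$ is an eigenvector of $W$ with eigenvalue

$$w=\omega+\mathrm ia\sqrt{\omega(1-\omega)}.$$

Define

$$\xi=\frac{\kappa+\rho w}{\kappa(1+\rho w)}=\frac1\kappa+\frac{1-1/\kappa}{1+\rho w},\qquad \Gamma=40\sqrt{\omega\operatorname{Re}\xi}.$$

**Lemma 6.** *Suppose that $|\xi|^2\le\frac1{16}\operatorname{Re}\xi$. For every $N$ there are finite-dimensional quadratic losses satisfying Assumption 1, with $\mathbf x^*\ne0$, such that every span algorithm has*

$$\|\mathbf x^N-\mathbf x^*\|^2\ge\tfrac12e^{-2\Gamma(N+2)}\|\mathbf x^*\|^2 .$$

**Proof.** Put $\ell=L-\mu$ and $G=(LI+\lambda W)^{-1}$. Since $S\succeq0$, we have $\|G\|\le1/L$. We conjugate $G$ by an exponential weight, as in [6], and turn the weight into a hard instance.

*Step 1: two test vectors.* Let

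$$\zeta=\alpha+\mathrm i\beta=\frac{2\mathrm i\,\xi}{\sqrt{\operatorname{Re}\xi}}.$$

Then $\beta=2\sqrt{\operatorname{Re}\xi}$, and the hypothesis gives $|\zeta|\le1/2$. Define

$$r(\psi)=1+\operatorname{Re}(\zeta e^{\mathrm i\psi}),\qquad p(\psi)=1+\operatorname{Re}(\bar\zeta e^{\mathrm i\psi}),\qquad\Phi=\tfrac12\log(r/p).$$

Both $r$ and $p$ are at least $1/2$. We use the same letters for the vectors of values at $\psi=\vartheta j$, $j\in\mathbb Z_n$.

The matrix $I-\ell G=(\mu I+\lambda W)G$ has eigenvalue $1/\kappa$ on $\mathbf 1$ and eigenvalue $1/(\kappa\xi)$ on $(e^{\mathrm i\vartheta j})_j$. By orthogonality of the Fourier modes,

$$\frac1n\langle p,(I-\ell G)r\rangle=\frac1\kappa\Big(1+\frac12\operatorname{Re}\frac{\zeta^2}{\xi}\Big)=-\frac1\kappa<0. \tag{6}$$

Differentiation gives $\Phi'=-\beta(\alpha+\cos\psi)/(pr)$, so $|\Phi'|\le6\beta$. Since $\sin(\pi/n)\ge2/n$, we have $\vartheta\le\pi\sqrt\omega$. Hence

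$$|\Phi_{j+1}-\Phi_j|\le12\pi\sqrt{\omega\operatorname{Re}\xi}<\Gamma. \tag{7}$$

*Step 2: a null vector.* Let $u$ be the unit vector with entries $u_j=\sqrt{p_jr_j/\langle p,r\rangle}$. For $\Psi\in\mathbb R^n$, put

$$g(\Psi)=\ell\,\langle e^{-\Psi}u,\ Ge^{\Psi}u\rangle,$$

where the exponentials act as diagonal matrices. Then $g(0)\le\ell/L<1$. By (6), $g(\Phi)=\ell\langle p,Gr\rangle/\langle p,r\rangle>1$.

For $\delta>0$, let $\varphi_j=\lfloor\Phi_j/\delta\rfloor$ and $J=\max_j|\varphi_{j+1}-\varphi_j|$. By continuity and (7), we can choose $\delta$ so small that $g(\delta\varphi)>1$ and $\delta J\le\Gamma$. Then $\varphi$ is not constant, so $J\ge1$.

The intermediate value theorem gives $\gamma\in(0,\delta)$ with $g(\gamma\varphi)=1$. The nonzero vector $v=e^{-\gamma\varphi}Ge^{\gamma\varphi}u$ has $\ell\langle u,v\rangle=1$. Therefore

$$\big(LI-\ell uu^\top+\lambda e^{-\gamma\varphi}We^{\gamma\varphi}\big)v=0,\qquad\gamma J\le\Gamma. \tag{8}$$

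*Step 3: the losses.* Take the model space $\mathbb R^{\mathbb Z_n\times\mathbb Z_M}$, with $M$ large. For client $j$, define a permutation of coordinates by

$$(U_jx)(k,t)=x(k-j,\ t+\varphi_k).$$

We call $t$ the *level* of that coordinate at client $j$. Let $f_j(x)=q(U_jx)$, where

$$q(y)=\frac L2\|y\|^2-\frac\ell2\sum_{t\in\mathbb Z_M}\langle u,y(\cdot,t)\rangle^2-\langle b,y\rangle$$

and $b$ is chosen below. The Hessian of each $f_j$ has only the eigenvalues $\mu$ and $L$.

Substitute $x_j=U_j^{-1}y$, with the same $y$ for all clients. Then

$$(U_jx_{j+i})(k,t)=y(k+i,\ t+\varphi_k-\varphi_{k+i}).$$

Since $W$ is circulant, the equation (2) of every client becomes the same system:

$$Ly(k,t)-\ell u_k\langle u,y(\cdot,t)\rangle+\lambda\sum_{k'}W_{kk'}\,y(k',t+\varphi_k-\varphi_{k'})=b(k,t). \tag{9}$$

Set $y(k,t)=v_ke^{-\gamma t}$ for $0\le t<M$, and *define* $b$ by (9). Then $x_j^*=U_j^{-1}y$ is the equilibrium.

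For $J\le t\le M-1-J$, no level occurring in (9) with a nonzero coefficient wraps around. For these $t$, (8) gives $b(\cdot,t)=0$. So $b$ is supported on levels within cyclic distance $J$ of $0$.

*Step 4: progress of an algorithm.* The Hessian of $q$ acts on each level separately. A local step therefore creates no new level outside the support of $b$.

The coordinate $(c,\tau)$ has level $\tau-\varphi_{c+j}$ at client $j$. Its levels at two adjacent clients differ by at most $J$. By induction, after $N$ rounds every memory is supported on levels within cyclic distance $J(N+1)$ of $0$. Thus

$$\frac{\|\mathbf x^N-\mathbf x^*\|^2}{\|\mathbf x^*\|^2}\ge\frac{\sum_{J(N+1)<t<M-J(N+1)}e^{-2\gamma t}}{\sum_{0\le t<M}e^{-2\gamma t}} .$$

As $M\to\infty$, the right side tends to $e^{-2\gamma(J(N+1)+1)}\ge e^{-2\Gamma(N+2)}$. A sufficiently large $M$ proves the lemma. ∎

**Proof of Theorem 1.** The function $z\mapsto|z|^2/\operatorname{Re}z$ is convex and positively homogeneous on the right half-plane, hence subadditive. Since $\kappa\ge32$ and $\rho\omega\ge32$,

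$$\frac{|\xi|^2}{\operatorname{Re}\xi}\le\frac1\kappa+\frac1{1+\rho\omega}\le\frac1{16},$$

so Lemma 6 applies. Also,

$$\operatorname{Re}\frac1{1+\rho w}=\frac{1+\rho\omega}{|1+\rho w|^2}\le\frac{2\rho\omega}{\rho^2|w|^2}=\frac2{\rho\,(\omega+a^2(1-\omega))}.$$

Consequently,

$$\omega\operatorname{Re}\xi\le\frac1{\kappa\chi_n}+\frac2{\rho(1+a^2(\chi_n-1))}\le\frac1{\kappa\chi_n}+\frac4{\rho(1+a^2\chi_n)}.$$

Substituting this into $\Gamma$ gives the claim. ∎

### A.2. Proof of Theorem 2

By [11], there are connected $6$-regular graphs of arbitrarily large girth whose second adjacency eigenvalue is at most $2\sqrt5$. Let $A_H$ be the adjacency matrix of such a graph $H$. Then $S_H=(6I-A_H)/12$ has its nonzero eigenvalues in $[1/8,1]$.

Let $R=N+1$, and let $n_0$ be a large even integer. Choose $H$ with girth above $2R+3$, and so large that it has $n_0$ vertices at pairwise distances above $2R+3$. Call them *centers* and label them $0,\dots,n_0-1$. Add the cycle (4) on the centers, and set

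$$W=\tfrac12\big(W_{n_0,a}+\eta S_H\big),\qquad\eta=16/\chi\le1,\qquad\lambda=\rho\mu,$$

where $W_{n_0,a}$ is extended by zero. Then $\pi=\mathbf 1$, $\lambda_{\max}(S)\le1$ and $\lambda^+_{\min}(S)\ge\eta/16=1/\chi$. By Remark 1, Assumption 3 holds.

Choose $\theta\in(0,1/5)$ and then $\gamma>0$ such that

$$1+\frac{\rho\eta}{24}\Big(6-5\theta-\frac1\theta\Big)=0,\qquad\cosh\gamma-1+a\sinh\gamma=\frac4\rho+\eta(1-\theta). \tag{10}$$

Both exist by the intermediate value theorem. The second equation gives $\gamma^2/2+a\gamma\le20/m$. Hence

$$\frac1\gamma\ge\max\Big\{\sqrt{\frac m{40}},\ \frac{am}{20}\Big\}\ge\frac{\sqrt m+am}{40}.$$

At a vertex whose $H$-distance from center $j$ is $k\le R$, put $x^*=e^{-\gamma j}\theta^k$. Put $x^*=0$ elsewhere. Let $b=(\mu I+\lambda W)\mathbf x^*$ and $f_i(x)=\frac\mu2x^2-b_ix$, so that $\mathbf x^*$ solves (2).

The balls of radius $R+1$ around the centers are disjoint trees. The first equation in (10) makes $b$ vanish at depths $1,\dots,R-1$. The second makes it vanish at the centers $1,\dots,n_0-2$. So $b$ is supported on the centers $0$ and $n_0-1$ and on the depths $R$ and $R+1$.

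After $N$ rounds, a client at distance more than $N$ from the support of $b$ still has memory $\{0\}$. This applies to all centers $j$ with $N<j<n_0-1-N$. On the other hand,

$$\|\mathbf x^*\|^2\le\Big(1+\sum_{k\ge1}6\cdot5^{k-1}25^{-k}\Big)\sum_{j=0}^{n_0-1}e^{-2\gamma j}=1.3\sum_{j=0}^{n_0-1}e^{-2\gamma j}.$$

For large $n_0$, the relative squared error is therefore at least $\frac12e^{-2\gamma(N+1)}$. ∎

### A.3. Proof of Corollary 3

For $\varepsilon$ below a small absolute constant, Theorem 2 gives the lower bound $\Omega((\sqrt m+am)\log\frac1\varepsilon)$. If $\rho\le\chi$, or $\kappa<32$, or $\rho<64$, then $T=\mathcal O(\sqrt m+am)$ and we are done.

Otherwise $m=\chi$. Take the largest even $n\ge4$ with $\chi_n\le\min\{\chi,\rho/32\}$. It exists because $\chi_4=2$, and it satisfies $\chi_n\asymp\chi$. Theorem 1 gives $\Omega(T_1\log\frac1\varepsilon)$, where

$$T_1=\min\{\sqrt\rho\,(1+a\sqrt\chi),\ \sqrt{\kappa\chi}\}.$$

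Since $T\le T_1+a\chi$, one of the two instances requires $\Omega(T\log\frac1\varepsilon)$ rounds. ∎

## Appendix B. Proof of Theorem 4

**Two facts about the network.** First,

$$|\langle\mathbf y,Q\mathbf x\rangle|\le s\,\|\mathbf x\|_B\|\mathbf y\|_B. \tag{11}$$

To see this, note that $Q\mathbf x$ is orthogonal to the consensus subspace. So $\mathbf y$ may be replaced by its component orthogonal to that subspace, which has norm at most $\|\mathbf y\|_B/\sqrt{\mu+\lambda\lambda_{\min}^+(S)}$. Assumption 3 gives $\|Q\mathbf x\|\le a\sqrt{2\lambda\lambda_{\max}(S)}\,\|\mathbf x\|_B$. Finally, $\lambda\lambda_{\max}(S)/(\mu+\lambda\lambda_{\min}^+(S))\le m$.

Second, there is a polynomial $P$ in $S$, of degree $\widetilde{\mathcal O}(\sqrt m)$, such that

$$\|PB-I\|\le1/20. \tag{12}$$

It suffices to find a polynomial $e$ with $e(-\mu)=1$ and $|e|\le1/20$ on the spectrum of $\lambda S$. Then $P$ is $(1-e(\sigma))/(\mu+\sigma)$ evaluated at $\sigma=\lambda S$.

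If $m=\rho$, take the Chebyshev polynomial of $[0,\rho\mu]$, normalized to equal $1$ at $-\mu$. Otherwise take $e(\sigma)=-(\sigma/\mu)C(\sigma)$. Here $C$ is the similarly normalized Chebyshev polynomial of an interval with endpoint ratio at most $2\chi$ that contains the nonzero spectrum. Degree $\mathcal O(\sqrt\chi\log(2\rho))$ makes $|C|\le1/(20\rho)$ on that interval.

**The exact outer step.** Let

$$V(\mathbf x)=h(\mathbf x)-h(\mathbf x^*)-\langle\nabla h(\mathbf x^*),\mathbf x-\mathbf x^*\rangle,\qquad E(\mathbf x,\mathbf z)=V(\mathbf x)+\tfrac12\|\mathbf z-\mathbf x^*\|_B^2,$$

and write $E_k=E(\mathbf x_k,\mathbf z_k)$. Equation (5) is strongly monotone, so it has a unique solution $\mathbf z^+$. Let $\mathbf x^+$ be the corresponding average, and put $\mathbf e^+=\mathbf z^+-\mathbf x^*$ and $\mathbf e=\mathbf z_k-\mathbf x^*$. Subtracting (2) from (5) gives

$$\nabla V(\mathbf x^+)+(B+Q)\mathbf e^++(\nu-1)B(\mathbf e^+-\mathbf e)=0.$$

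Take the inner product with $\mathbf e^+=(\mathbf x^+-\mathbf x^*)+(\nu-1)(\mathbf x^+-\mathbf x_k)$. The term with $Q$ vanishes. Convexity of $V$ and of $\|\cdot\|_B^2$ yields

$$0\ge\nu V(\mathbf x^+)-(\nu-1)V(\mathbf x_k)+\|\mathbf e^+\|_B^2+\tfrac{\nu-1}2\big(\|\mathbf e^+\|_B^2-\|\mathbf e\|_B^2\big).$$

Hence $E(\mathbf x^+,\mathbf z^+)\le(1-1/\nu)E_k$.

**The inner loop.** Let $F(\mathbf z)$ solve the equation frozen at $\mathbf z$. Subtract (5) at $\mathbf z^+$ and take the inner product with $F(\mathbf z)-\mathbf z^+$. The term that was not frozen is monotone. Therefore

$$\|F(\mathbf z)-\mathbf z^+\|_B\le c\,\|\mathbf z-\mathbf z^+\|_B.$$

If $Q$ is frozen, (11) gives $c=s/\nu\le1/2$. If $\nabla h$ is frozen, $L$-smoothness and $B\succeq\mu I$ give $c=\kappa/\nu^2=1/4$.

One repetition of Algorithm 2 thus multiplies the $B$-distance to $\mathbf z^+$ by at most $\frac12+\frac16\cdot\frac32=\frac34$. Since $\|\mathbf z_k-\mathbf z^+\|_B\le2\sqrt{2E_k}\le3\sqrt{E_k}$, we obtain

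$$\|\mathbf z_{k+1}-\mathbf z^+\|_B\le\frac{\sqrt{E_k}}{4\nu\sqrt\kappa}.$$

The function $V$ is nonnegative and $L$-smooth, so $\|\nabla V\|^2\le2LV$ and $\sqrt V$ is $\sqrt{L/2}$-Lipschitz. Replacing $(\mathbf x^+,\mathbf z^+)$ by $(\mathbf x_{k+1},\mathbf z_{k+1})$ therefore changes $\sqrt E$ by at most $\sqrt\kappa\,\|\mathbf z_{k+1}-\mathbf z^+\|_B$. It follows that

$$\sqrt{E_{k+1}}\le\Big(1-\frac1{2\nu}+\frac1{4\nu}\Big)\sqrt{E_k}.$$

We have $E_0\le\frac\mu2(\kappa+1+\rho)\|\mathbf x^*\|^2$ and $E_k\ge\frac\mu2\|\mathbf z_k-\mathbf x^*\|^2$. So $\widetilde{\mathcal O}(\nu\log\frac1\varepsilon)$ frozen equations suffice in total. It remains to bound the cost of each.

**Case 1: $\nu=2+2s\le2\sqrt\kappa$.** After division by $\nu$, the frozen equation minimizes $\psi(\mathbf z)+\frac12\|\mathbf z\|_B^2$. Here $\psi$ is separable, convex and $\mu\kappa'$-smooth, with $\kappa'=\kappa/\nu^2\ge1/4$. This is a problem of the form (1), and we use the cheaper of two solvers.

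(a) Accelerated gradient sliding [10, Corollary 2.1] minimizes a sum of two convex functions with smoothness constants $L_1\le L_2$. Started at distance $r$ from a minimizer, it reaches objective gap $\delta$ with $\mathcal O(1+r\sqrt{L_1/\delta})$ gradients of the first function and $\mathcal O(\sqrt{L_2/L_1})$ times as many of the second. By strong convexity, $\delta=\mu r^2/8$ halves the distance. Since $\mu I\preceq B\preceq\mu(1+\rho)I$, we need $\mathcal O(\log(2+\rho))$ restarts. The cost is $\widetilde{\mathcal O}(\sqrt{\kappa'})$ local steps and $\widetilde{\mathcal O}(\sqrt\rho)$ rounds.

(b) By (12), the objective has condition number $\mathcal O(\kappa')$ in the norm of $P^{-1}$. Nesterov's method [12] in this norm needs $\widetilde{\mathcal O}(\sqrt{\kappa'})$ steps, each with one gradient and one product with $P$. The cost is $\widetilde{\mathcal O}(\sqrt{\kappa'})$ local steps and $\widetilde{\mathcal O}(\sqrt{\kappa'm})$ rounds.

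Now multiply by $\nu$. We have $\nu\sqrt{\kappa'}=\sqrt\kappa$ and $\min\{\nu\sqrt\rho,\sqrt{\kappa m}\}=\mathcal O(T)$, as required.

**Case 2: $\nu=2\sqrt\kappa<2+2s$.** One local step evaluates the frozen gradient. The correction $\mathbf d=F(\mathbf z)-\mathbf z$ solves $(B+Q/\nu)\mathbf d=\mathbf r$ for a known residual $\mathbf r$.

Put $\tilde B=P^{-1}$ and let $\tilde{\mathbf d}$ solve $(\tilde B+Q/\nu)\tilde{\mathbf d}=\mathbf r$. Then $(\tilde B+Q/\nu)(\tilde{\mathbf d}-\mathbf d)=(B-\tilde B)\mathbf d$. Skewness of $Q$ and (12) give $\|\tilde{\mathbf d}-\mathbf d\|_{\tilde B}\le\frac1{20}\|\mathbf d\|_{\tilde B}$.

The operator $Z=PQ/\nu$ is skew-adjoint in the $\tilde B$-inner product, and its norm there is at most $2s/\nu$ by (11) and (12). We have

$$(I-Z^2)\tilde{\mathbf d}=(I-Z)P\mathbf r,$$

where $I-Z^2$ is self-adjoint in that inner product with spectrum in $[1,1+4s^2/\nu^2]$. Chebyshev iteration approximates $\tilde{\mathbf d}$ to relative $\tilde B$-error $1/20$ with $\mathcal O(1+s/\nu)$ products by $Z$. The resulting relative $B$-error for $\mathbf d$ is at most

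$$\Big(\frac1{20}+\frac{21}{400}\Big)\sqrt{\frac{21}{19}}<\frac16.$$

Each frozen equation thus costs one local step and $\widetilde{\mathcal O}((1+s/\nu)\sqrt m)$ rounds. Multiplying by $\nu$ gives $2\sqrt\kappa$ local steps, and $(\nu+s)\sqrt m=\mathcal O(\sqrt m+am)=\mathcal O(T)$ for the rounds.

In both cases the method uses only local gradients, products with $S$ and $K$, and linear combinations. ∎

## Appendix C. Proof of Theorem 5

**Lower bound.** Use the cycle (4) with $a=1$, which has directed diameter $n-1$. Take the largest even $n\ge4$ with

$$n\le\Delta+1,\qquad\chi_n\le\frac{\rho^2}{200k}.$$

The value $n=4$ qualifies, and $n\asymp\min\{\Delta,\rho/\sqrt k\}$.

Now $|w|^2=\omega$, so

$$\frac1{2+\rho}\le\operatorname{Re}\frac1{1+\rho w}=\frac{1+\rho\omega}{1+2\rho\omega+\rho^2\omega}\le\frac1\rho+\frac{\chi_n}{\rho^2}.$$

It follows that

$$\frac1{3k}\le\max\Big\{\frac1\kappa,\frac1{2+\rho}\Big\}\le\operatorname{Re}\xi\le\frac3k,\qquad|\xi|^2\le\frac2{\kappa^2}+\frac{2\chi_n}{\rho^2}\le\frac1{48k}.$$

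Thus Lemma 6 applies, with $1/\Gamma=\Omega(n\sqrt k)=\Omega(T')$. The lemma allows messages in both directions, so it also covers one-way links.

**Upper bound.** A local resolvent can be approximated to any accuracy by local steps alone. The methods below compose finitely many Lipschitz maps, so it suffices to analyze them with exact resolvents.

Write $\lambda W=\rho\mu(I-C)$. Since $W_{ii}\le\lambda_{\max}(S)$, the matrix $C$ is stochastic. It satisfies $\pi^\top C=\pi^\top$, so $\|C\|\le1$ by Jensen's inequality.

*Damped best responses.* Define $\mathbf x^+$ by $\nabla f(\mathbf x^+)+\rho\mu\mathbf x^+=\rho\mu C\mathbf x$. This takes one round and multiplies the distance to $\mathbf x^*$ by at most $\rho/(1+\rho)$. So $\mathcal O(\rho\log\frac1\varepsilon)$ rounds suffice.

*Simulating a server.* We use Peaceman–Rachford splitting with its standard analysis (cf. [7]). Split $\nabla f+\lambda W=A_1+A_2$ into monotone operators such that, for $\mathbf g=A_1(\mathbf x)-A_1(\mathbf y)$,

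$$\|\mathbf g\|^2+\alpha^2\|\mathbf x-\mathbf y\|^2\le2\alpha\tau\langle\mathbf g,\mathbf x-\mathbf y\rangle,\qquad\tau=\mathcal O(\sqrt k). \tag{13}$$

- If $k=\kappa$, take $A_1=\nabla f$, $\alpha=\sqrt{L\mu}$ and $2\alpha\tau=L+\mu$. Then (13) is the usual inequality for smooth strongly convex functions [12].
- If $k=\rho$, take $A_1=\mu I+\lambda W$, $\alpha=\mu\sqrt{1+2\rho}$ and $\alpha\tau=\mu(1+\rho)$. Then (13) follows by squaring $\|A_1\mathbf x-\mu(1+\rho)\mathbf x\|\le\mu\rho\|\mathbf x\|$.

Let $R_i=(\alpha I-A_i)(\alpha I+A_i)^{-1}$. By (13), $R_1$ is Lipschitz with constant $\sqrt{(\tau-1)/(\tau+1)}$. By monotonicity, $R_2$ is nonexpansive. The fixed point of $R_2R_1$ is $\mathbf z^*=(\alpha I+A_1)(\mathbf x^*)$.

Iterate $R_2R_1$ from $\mathbf z_0=A_1(0)$. By (13), $A_1$ is $2\alpha\tau$-Lipschitz, so $\|\mathbf z_0-\mathbf z^*\|\le\alpha(1+2\tau)\|\mathbf x^*\|$. The output $(\alpha I+A_1)^{-1}(\mathbf z)$ is within $\|\mathbf z-\mathbf z^*\|/\alpha$ of $\mathbf x^*$. Hence $\mathcal O(\sqrt k\log\frac k\varepsilon)$ iterations suffice.

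One of the two resolvents is local and the other is a known linear map. To apply the linear one, the clients flood their vectors for $\Delta$ rounds and then each forms its own linear combination. This method uses $\mathcal O(\Delta\sqrt k\log\frac k\varepsilon)$ rounds. Taking the better of the two methods completes the proof. ∎
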